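# THE SNR GAP OF CONVEX PROGRAMMING: A SHARP THRESHOLD FOR CORRELATED SENSING CHANNELS WITH APPLICATIONS TO LEARNING GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much SNR convex programming needs to find the support of a $k$-sparse vector in $\mathbb R^n$ from $m$ correlated Gaussian projections. The decoder minimizes any convex loss of the residual plus any convex penalty, both fixed before the channel is chosen, and an oracle then picks the best threshold. The row covariance is known only to have eigenvalues in $[1/\kappa,1]$, with $\kappa>1$ fixed. Let $\gamma$ be the total SNR of the weakest nonzero entry. When $k\log(en/k)\ll m\ll n$ and $k\log(n/m)\gg\log n$, worst-case signed support recovery has the threshold
$$\gamma=(\kappa-1)^2\,k\log(n/m).$$
Below it every such program fails with probability at least $1/4-o(1)$, and above it LASSO succeeds. Maximum likelihood needs only $\gamma=O(\log n)$. At linear sparsity, with $\log n\ll SNR\ll n$, the sensing capacity of these programs is exactly one, so they achieve no compression. For well-conditioned Gaussian graphical models of degree $d\ge4$ and edge strength $|V|^{-1/20}\le\beta\le1/(2d)$, the best convex node-by-node regression needs order $d\beta^{-2}\log|V|$ samples, whereas $O(\beta^{-2}\log|V|)$ suffice for maximum likelihood.

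keywords: Sensing capacity; Convex programming; Thresholded LASSO; Correlated channels; Graphical models.

## I. INTRODUCTION

In target localization and in the reconstruction of gene networks, the object of interest is the set of active components of a sparse vector. The projections in such problems are often correlated in a way that the decoder does not know. A common procedure is to solve a convex program and keep the large entries of its solution.

Aeron, Zhao and Saligrama [1] compared this approach with maximum likelihood (ML), for which a logarithmic SNR suffices (see also [2], [19]). Their $\ell_2$ bound for LASSO identifies the support only when the SNR grows with the size of the problem, and they suggested that there is a gap in SNR. This left open whether the gap belongs to the analysis, to the $\ell_1$ penalty, or to convexity itself.

Without thresholding, LASSO and related programs require an irrepresentability condition [23], [10]. Thresholding removes that condition at the cost of a factor $k$ in SNR [13]. This factor is known to come from the bias of LASSO. It can be avoided for incoherent channels [11], or by solving a sequence of reweighted programs [21]. Bellec [3] bounds the prediction error of norm-penalized least squares from below. Celentano and Montanari [6] bound the squared error of symmetric convex penalties on the i.i.d. channel, and [17] treats rotationally invariant channels. Polynomial gaps in prediction and estimation error are known for separable penalties on ill-conditioned matrices [22], [14]. The $\ell_\infty$ lower bounds of [7] use a signal and noise chosen after the matrix. To our knowledge, no earlier result shows that the factor $k$ is unavoidable for all convex losses and penalties after thresholding.

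In this paper we prove that it is, for programs fixed before the channel is chosen and for every condition number greater than one. We assume no symmetry, separability or smoothness. We first find the exact threshold in a sublinear regime, where LASSO turns out to be optimal including the constant. We then compute the sensing capacity at linear sparsity. Finally we show that, for node-by-node regression in graphical models with weak edges, convexity costs a factor of the degree.

## II. PROBLEM SET-UP

We observe $G\in\mathbb R^{m\times n}$ and
$$Y=GX+\sigma N,\qquad \sigma^2=n/SNR.$$
Here $N\sim\mathcal N(0,I_m)$ is independent of $G$, and the rows of $G$ are i.i.d. $\mathcal N(0,\Sigma)$. Dividing by $\sqrt n$ gives the normalization used in [1] for the i.i.d. channel. We fix $\kappa>1$ and allow every channel with
$$\kappa^{-1}I\preceq\Sigma\preceq I.\tag{1}$$
Let $\Xi(k,\beta)$ be the set of vectors with at most $k$ nonzero entries, each of magnitude at least $\beta$. We write $S$ for the support of $X$, $\|\cdot\|$ for the Euclidean or operator norm, and
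$$\gamma=\frac{m\beta^2}{\sigma^2},\qquad \Delta=\frac{\kappa-1}{2},\qquad \ell=\log\frac nm .$$

**Definition 2.1:** A *convex program* is a pair of closed proper convex functions $L$ on $\mathbb R^m$ and $R$ on $\mathbb R^n$, possibly taking the value $+\infty$. Its solutions are
$$\hat X\in\arg\min_x\ L(Y-Gx)+R(x).\tag{2}$$
The pair may depend on $n,m,k,\beta,\sigma,\kappa$, but not on $\Sigma$, $X$ or the data. The program *returns* a property if the minimum is finite, the solution set is nonempty and bounded, and every solution has that property.

The class contains penalized, constrained and square-root LASSO, SLOPE, the elastic net, robust convex losses and arbitrary convex constraints. It excludes multi-stage methods, and losses or penalties built from $G$, as in the Dantzig selector.

**Definition 2.2:** A program *recovers the support* if it returns
$$\operatorname{sgn}(X_i)\hat X_i>|\hat X_j|\qquad\text{for all }i\in S,\ j\notin S.$$
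Thus some threshold, which may be chosen knowing $X$, gives the correct signs. Let $P_e$ be the supremum of the failure probability over (1) and $X\in\Xi(k,\beta)$. For $k=\lfloor\alpha n\rfloor$, the *convex sensing capacity* $C_{\rm cvx}$ is the supremum of the rates $\lim n/m$ at which some sequence of programs has $P_e\to0$.

## III. SUPPORT RECOVERY

### III-A. Sublinear Sparsity

In this subsection $n\to\infty$ with
$$k\log(en/k)=o(m),\qquad m=o(n),\qquad \log n=o(k\ell).\tag{3}$$
Put
$$\gamma_*=(\kappa-1)^2k\ell,\qquad r_*=\Delta\,\sigma\sqrt{2k\ell/m}.$$
Note that $\gamma=\gamma_*$ exactly when $\beta=\sqrt2\,r_*$.

**Theorem 3.1:** Assume (3) and fix $\epsilon\in(0,1)$.

(a) If $\gamma\le(1-\epsilon)\gamma_*$, every convex program has $P_e\ge1/4-o(1)$.

(b) If $\gamma\ge(1+\epsilon)\gamma_*$, a suitably tuned LASSO has $P_e\to0$.

**Theorem 3.2:** Assume (3) and fix $\epsilon\in(0,1)$. For every convex program there are a channel (1) and a $k$-sparse $X$ for which it returns $\|\hat X-X\|_\infty<(1-\epsilon)r_*$ with probability at most $3/4+o(1)$. A suitably tuned LASSO returns $\|\hat X-X\|_\infty\le(1+\epsilon)r_*$ with probability $1-o(1)$, uniformly over these channels and signals.

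**Lower Bound:** The idea is that a convex program which compresses must shrink large entries, and a rank-one correlation can collect all of this shrinkage in one direction. Using large amplitudes to expose bias follows [3]. Negatively spiked covariances like the one below appear in computational lower bounds [5].

Fix a program, integers $2\le k\le n/2$ and $m\le n$, and numbers $B>0$ and $D\ge t>0$. Let $\theta$ and $b$ be orthogonal vectors supported on the first two coordinates, with $\|\theta\|=1$. Define
$$H=\theta^\perp,\quad Q=I-2\theta\theta^T,\quad g=G\theta,\quad F(y)=\inf_{p\in H}\{L(y-Gp)+R(p)\}.$$
The function $F$ is convex. It depends on $G$ only through $GP_H$, where $P_H$ is the projection onto $H$.

**Lemma 3.1:** Suppose the program returns $\langle\theta,\hat X\rangle>0$ on the data $(G,y)$ and $\langle\theta,\hat X\rangle<0$ on $(GQ,y)$. Then $F(y-\tau g)<F(y)$ for some $\tau>0$.

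*Proof:* A closed convex function with a nonempty bounded set of minimizers has compact sublevel sets [16, Section 8]. The two objectives agree on $H$, and neither has a minimizer there. Hence both minima are strictly below $F(y)$.

Write two solutions as $p_1+\tau_1\theta$ and $p_2-\tau_2\theta$, with $p_i\in H$ and $\tau_i>0$. Their residuals are $y-Gp_i-\tau_ig$. Average the solutions and the residuals with weights proportional to $\tau_2$ and $\tau_1$. The averaged solution lies in $H$, so convexity gives the claim with $\tau=2\tau_1\tau_2/(\tau_1+\tau_2)$. ■

A *pattern* is a vector $s\in\{0,\pm1\}^n$ with $k-1$ nonzero entries, none among the first two. Set
$$\bar R(s)=\min\{R(p):\ p\in H,\ \|p-b-Bs\|\le D\}\in(-\infty,\infty].$$
Fix a pattern $s$ that **maximizes** $\bar R$, and choose the channel
$$\Sigma^{-1}=I+\Delta(\theta+a)(\theta+a)^T,\qquad a=s/\sqrt{k-1}.\tag{4}$$
The eigenvalues of $\Sigma$ are $1$ and $1/\kappa$. Let
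$$X^0=b+Bs,\quad X^\pm=X^0\pm t\theta,\quad Y^0=GX^0+\sigma N,\quad Y^\pm=Y^0\pm tg.$$
This gives four instances of the model on one probability space. The data $(G,Y^\pm)$ have channel $\Sigma$ and signal $X^\pm$. The data $(GQ,Y^\pm)$ have channel $Q\Sigma Q$ and signal $X^\mp$.

Let $\mathcal A$ be the event that the program returns the correct strict sign of $\langle\theta,X\rangle$ on all four instances. Put
$$\Psi(p,\tau)=L(Y^0+\tau g-Gp)+R(p).$$
Let $\mathcal B$ be the event that some $p\in H$ and $\tau\in[-D,t)$ satisfy
$$\|p-X^0\|\le D,\qquad \Psi(p,\tau)<F(Y^+).\tag{5}$$
The next lemma says that correct signs already force a form of stability.

**Lemma 3.2:** $\Pr(\mathcal A\setminus\mathcal B)\le t\sqrt{\kappa m}/D$.

*Proof:* See Section V-A. ■

For a matrix $W$ with $m$ rows, let $\mu_q(W)$ be the minimum, over unit vectors $u$, of the average of the $q$ largest magnitudes in $W^Tu$. It is nonincreasing in $q$.

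**Lemma 3.3:** Let $W$ be an $m\times(n-k-1)$ standard Gaussian matrix. If $z,\mu>0$ satisfy
$$\Delta\Big(\mu\sqrt{k-1}-\frac{4D(2\sqrt n+z)}{B\sqrt{k-1}}\Big)>\frac t\sigma(\sqrt m+z)+z\sqrt\kappa,\tag{6}$$
then $\Pr(\mathcal B)\le3e^{-z^2/2}+\Pr(\mu_{k-1}(W)<\mu)$.

*Proof:* See Section V-B. ■

**Lemma 3.4:** Let $W$ be an $m\times n'$ standard Gaussian matrix, with $n'\to\infty$.

(i) If $m=o(n')$, then $\mu_m(W)\ge(1-o(1))\sqrt{2\log(n'/m)}$ with probability at least $1-e^{-m/2}$.

(ii) For each $\epsilon\in(0,1)$ there is $c>0$ such that, if $m\le(1-\epsilon)n'$ and $q\le cn'$, then $\mu_q(W)\ge\epsilon/4$ with probability $1-o(1)$.

*Proof:* See Section V-C. ■

*Proof of the lower bounds in Theorems 3.1 and 3.2:* Suppose $t/r_*$ is at most a constant less than one. Take $z=\sqrt k$, $D=nt$ and $B=n^2t$. By (3), $k\to\infty$, $k=o(m)$ and $\ell\to\infty$. Lemma 3.4(i) allows $\mu=(1-o(1))\sqrt{2\ell}$. The left side of (6) is then $(1-o(1))\Delta\sqrt{2k\ell}$, and the right side is $(t/r_*+o(1))\Delta\sqrt{2k\ell}$.

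Lemmas 3.2 and 3.3 give $\Pr(\mathcal A)\to0$. Hence on one of the four instances the program fails to return the correct sign with probability at least $1/4-o(1)$.

For Theorem 3.2 take $\theta=e_1$, $b=0$ and $t=(1-\epsilon)r_*$. An $\ell_\infty$ error below $t$ implies the correct sign.

For Theorem 3.1 take
$$\theta=(e_1-e_2)/\sqrt2,\qquad b=\beta(e_1+e_2)/2,\qquad t=\beta/\sqrt2.\tag{7}$$
Then $X^+=\beta e_1+Bs$ and $X^-=\beta e_2+Bs$ belong to $\Xi(k,\beta)$, and support recovery implies the correct sign. ■

**Remark 3.1:** For symmetric penalties the argument also covers tuning from the data. In the setting of Theorem 3.1(a), consider at most $e^{k/4}$ programs whose penalties are invariant under signed permutations. Every pattern maximizes $\bar R$, so the same instance $(G,Y^+)$ serves for all of them.

Suppose one of them recovers the support with $\|\hat X-X^+\|\le D=n\beta/\sqrt2$. Write $\hat X=p+(t-\tau)\theta$ with $p\in H$, so that $-D\le\tau<t$. Since $p=(\hat X+Q\hat X)/2$, we have $R(p)\le R(\hat X)$. The minimum in (2) is below $F(Y^+)$, so (5) holds. By Lemma 3.3 and a union bound, the probability that any program in the list does this is at most $4e^{-k/4}$.

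**Upper Bound:** By LASSO we mean $L(r)=\|r\|^2/(2m)$ and $R(x)=\lambda\|x\|_1$.

**Lemma 3.5:** Assume (3), fix $\delta\in(0,1)$, and let $\lambda=(1+2\delta)\sigma\sqrt{2\ell/m}$. With probability $1-o(1)$, uniformly over (1) and $k$-sparse $X$, the LASSO solution is unique and
$$\hat X-X=v+v',\qquad \|v\|\le(1+3\delta)r_*,\qquad \|v'\|_\infty\le\delta r_*.$$

*Proof:* See Section V-D. ■

Each coordinate error is therefore at most $(1+4\delta)r_*$. The magnitudes of any two coordinate errors sum to at most $\sqrt2(1+5\delta)r_*$, and the support is recovered when this is less than $\beta$. Taking $\delta$ small completes the proofs of Theorems 3.1 and 3.2. ■

### III-B. Linear Sparsity and Sensing Capacity

For comparison we record a version of the known ML guarantee [2], [19]. Its proof uses the superposition idea of [1].

**Lemma 3.6:** There is an absolute constant $C$ with the following property. If $m\ge Ck\log(en/k)$ and $\gamma\ge C\kappa^2\log n$, then for every channel (1) and $X\in\Xi(k,\beta)$, the ML estimate over $\Xi(k,\beta/2)$ has the signs of $X$ with probability $1-O(n^{-2})$.

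*Proof:* See Section V-E. ■

**Theorem 3.3:** Fix $\alpha\in(0,1)$, $\beta>0$ and $\kappa>1$, and let $k=\lfloor\alpha n\rfloor$.

(a) For each $\epsilon\in(0,1)$ there is $c>0$ such that, if $m\le(1-\epsilon)n$ and $SNR\le cn$, every convex program has $P_e\ge1/5$ for large $n$. This holds even if the nonzero magnitudes are restricted to $[\beta,\beta/c]$.

(b) If $SNR/\log n\to\infty$ and $SNR/n\to0$, then $C_{\rm cvx}=1$, whereas ML achieves the rate $1/(C\alpha\log(e/\alpha))$.

*Proof:* (a) Use the construction (7) with the smaller sparsity $k=\lfloor c_1n\rfloor$, where $c_1\le\min(\alpha,\epsilon/4)$. Then $m\le(1-\epsilon/2)(n-k-1)$ for large $n$. If $c_1$ is small, Lemma 3.4(ii) allows $\mu=\epsilon/8$.

Take $z=3$, $D=10t\sqrt{\kappa n}$, and $B$ a sufficiently large constant multiple of $\beta$. The left side of (6) is at least $\Delta\mu\sqrt{k-1}/2$. The right side is at most $\beta\sqrt{SNR}+3\sqrt\kappa$ for large $n$. So (6) holds when $c$ is small, and
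$$\Pr(\mathcal A)\le1/10+3e^{-9/2}+o(1)<1/5.$$
One of the four instances therefore fails with probability at least $1/5$.

(b) Part (a) gives $C_{\rm cvx}\le1$. If $m\ge(1+\epsilon)n$, the least singular value of $G$ is at least a constant times $\sqrt n$ with probability $1-o(1)$. Given $G$, each coordinate error of least squares is then centered Gaussian with variance $O(1/SNR)$. The largest error tends to zero in probability, so $C_{\rm cvx}\ge1$. The claim for ML follows from Lemma 3.6. ■

**Remark 3.2:** ML also has the form (2), with $R$ the indicator of a nonconvex set, and it does not use $\Sigma$. Its rate grows without bound as $\alpha\to0$, while the convex capacity stays at one.

## IV. LEARNING GAUSSIAN GRAPHICAL MODELS

Consider a centered Gaussian vector indexed by $V$, with concentration matrix $\Lambda^0$. Its edges are the nonzero off-diagonal entries of $\Lambda^0$. Let $\mathcal M(d,\beta)$ contain the models with degree at most $d$, covariance eigenvalues in $[1/8,5]$, and
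$$|\Lambda^0_{ij}|\ge\beta\sqrt{\Lambda^0_{ii}\Lambda^0_{jj}}\quad\text{on every edge.}$$
Neighborhood regression [12] applies (2) with $Y$ the $T$ samples at one node and $G$ the samples at the others. The regression coefficients are now bounded, so the large amplitudes of Section III are unavailable and a different argument is needed.

**Theorem 4.1:** Let $|V|\to\infty$, $d\ge4$ and $|V|^{-1/20}\le\beta\le1/(2d)$.

(a) Fix a node. If $T\le d\log|V|/(5\beta^2)$, then every convex program fails to recover its signed neighborhood, in the sense of Definition 2.2, with probability at least $1/4-o(1)$ on some model in $\mathcal M(d,\beta)$.

(b) Thresholded LASSO recovers all neighborhoods with probability $1-o(1)$ from $O(d\beta^{-2}\log|V|)$ samples. ML regression does so from $O(\beta^{-2}\log|V|)$ samples.

**Lower Bound:** Label the fixed node $0$, and set $n=|V|-1$, $m=T$ and $k=d-2$. Take $\theta=(e_1-e_2)/\sqrt2$, and $H,Q,F$ as before. Choose $k$ disjoint blocks of size $q=\lfloor(n-2)/k\rfloor$ in $\{3,\dots,n\}$. A *transversal* is a vector with one entry $k^{-1/2}$ in each block and zeros elsewhere.

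Let $a$ be a uniform transversal, let $W$ have i.i.d. rows that are standard Gaussian on $H$, and let $w,N\sim\mathcal N(0,I_m)$, all independent. Define
$$g=(w-Wa)/\sqrt2,\qquad G=W+g\theta^T,\qquad Y=G(a+2\beta e_1)+N.$$
Then
$$Y=(1-\beta)Wa+\beta W(e_1+e_2)+Z,\qquad Z=\beta w+N.\tag{8}$$
Given $a$, the rows of $(Y,G)$ have concentration matrix
$$\Lambda^0=P_H+f_1f_1^T+f_2f_2^T,\qquad f_1=e_1-e_2+a,\quad f_2=a+2\beta e_1-e_0,$$
where $P_H$ is extended by zero to coordinate $0$.

The maximum degree is $k+2=d$. The diagonal entries lie in $[1,2]$. The nonzero off-diagonal magnitudes are $1/2$, $(1+2\beta)/\sqrt k$, $1/\sqrt k$, $2/k$ and $2\beta$, all at least $2\beta$. The matrix is the identity on the orthogonal complement of $\operatorname{span}(e_0,e_1,e_2,a)$. On that span its trace is $7+4\beta^2\le8$, and the trace of its inverse is $5-2\beta+4\beta^2\le5$. So the model belongs to $\mathcal M(d,\beta)$, as does the model with nodes 1 and 2 interchanged.

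The next lemma says that halfspace tests cannot tell the hidden vector $w$ from a sparse combination of the columns of $W$.

**Lemma 4.1:** Under the assumptions of Theorem 4.1(a), let $\mathcal H\subset\mathbb R^m$ be a halfspace, possibly empty, depending measurably on $(W,Z,a)$. Let $a'$ be an independent uniform transversal. Replacing $w$ by $Wa'$, also in the definition of $Z$, changes $\Pr(w\in\mathcal H)$ by $o(1)$, uniformly over the rule defining $\mathcal H$.

*Proof:* See Section V-F. ■

*Proof of Theorem 4.1(a):* The function $F$ is determined by $W$. Let $K$ be the closure of $\{F<\infty\}$. Put $u(y)=\nabla F(y)$ where $F$ is finite and differentiable. If $K\ne\emptyset$ and $y\notin K$, put $u(y)=y-\operatorname{proj}_K(y)$. Otherwise put $u(y)=0$. Convexity gives two properties.

1) For almost every $y$, if $F(y-\tau g)<F(y)$ for a vector $g$ and some $\tau>0$, then $\langle u(y),g\rangle>0$. Indeed, the boundary of $K$ is null, and in its interior $F$ is either identically $-\infty$ or differentiable almost everywhere.

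2) If $\langle u(y),y'-y\rangle>0$, then the pair $(\operatorname{dist}(\cdot,K),F)$ is strictly larger at $y'$ than at $y$ in lexicographic order.

Suppose the program succeeds on both $(G,Y)$ and $(GQ,Y)$. By Lemma 3.1 and property 1, almost surely
$$\langle u(Y),w-Wa\rangle>0.\tag{9}$$
By (8), Lemma 4.1 applies to this event.

Replace $w$ by $Wa'$, and let $Y'$ be obtained from $Y$ by interchanging $a$ and $a'$. Given $W$, the pair $(Y,Y')$ is exchangeable, and $Y'-Y=(1-2\beta)W(a'-a)$. By property 2, the event (9) now has probability at most $1/2$.

So the program succeeds on both original instances with probability at most $1/2+o(1)$. For some $a$, one of the two models has failure probability at least $1/4-o(1)$. ■

**Upper Bound:** In any model of $\mathcal M(d,\beta)$, the regression at each node has design eigenvalues in $[1/8,5]$, noise variance at most 5, and nonzero coefficients of magnitude at least $\beta/\sqrt{40}$. Since $d\le\beta^{-2}$, rescaling, Lemma 3.6 and a union bound over nodes give the claim for ML.

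For LASSO apply Lemma 5.1 with $q_0=d$, $q=O(d)$ and $\lambda=2\lambda_0=C'\sqrt{\log|V|/T}$. If $C'$ and $T/(d\log|V|)$ are large, its hypotheses hold at all nodes with probability $1-o(1)$, by (10) and Gaussian tails. The $\ell_2$ error at each node is then $O(\sqrt{d\log|V|/T})$, which proves (b). ■

**Remark 4.1:** Theorem 4.1 covers programs that treat nodes separately. This includes the penalized form of the program in [1] when symmetry is not imposed on the estimate. We make no claim about programs that couple the nodes.

## V. APPENDIX

We use the following standard facts [8], [18]. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $z$ with probability at most $e^{-z^2/2}$. For an $i\times j$ standard Gaussian matrix with $i\ge j$, each of the bounds $\sigma_{\max}\le\sqrt i+\sqrt j+z$ and $\sigma_{\min}\ge\sqrt i-\sqrt j-z$ fails with probability at most $e^{-z^2/2}$. Hence, for $\eta\in(0,1)$ and $m\ge C\eta^{-2}q\log(en/q)$, with probability at least $1-2e^{-\eta^2m/C}$,
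$$\frac{1-\eta}{\kappa}\|v\|^2\le\frac{\|Gv\|^2}m\le(1+\eta)\|v\|^2\quad\text{for all }2q\text{-sparse }v.\tag{10}$$

### V-A. Proof of Lemma 3.2

Let $\phi(\tau)=F(Y^0+\tau g)=\inf_{p\in H}\Psi(p,\tau)$. On $\mathcal A$, apply Lemma 3.1 at $Y^+$, and at $Y^-$ with $-\theta$ in place of $\theta$. Then $\phi$ takes a value below $\phi(t)$ to the left of $t$, and a value below $\phi(-t)$ to the right of $-t$. By convexity,
$$\inf\Psi<\min\{\phi(t),\phi(-t)\}\le\phi(\tau)\qquad\text{for }|\tau|\ge t.\tag{11}$$

The infimum over $H\times\mathbb R$ is attained. To see this, take a nonempty sublevel set of $\Psi$ contained in $\{|\tau|<t\}$. If it were unbounded, it would contain a ray with direction $(p',0)$, where $p'\ne0$. The recession functions would then satisfy $L^\infty(-Gp')+R^\infty(p')\le0$ [16, Sections 8–9]. This would make the solution set of (2) on $(G,Y^+)$ unbounded, contrary to $\mathcal A$.

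Let $\Pi$ be the projection orthogonal to $g$. Minimizing $\Psi$ is equivalent to minimizing $L(r)+R(p)$ subject to
$$p\in H,\qquad \Pi(Y^0-Gp-r)=0.$$
Whenever this problem has a minimizer of finite value, let $(\hat p,\hat r)$ be the one of least norm. It depends only on $(g,\Pi G,N)$. The corresponding $\hat\tau$ satisfies
$$\hat\tau\|g\|=\big\langle g/\|g\|,\ G(\hat p-X^0)+\hat r-\sigma N\big\rangle .$$

Given $g$, the rows of $GP_H$ are independent Gaussians. By (4), their common covariance on $H$ is $(I+\Delta aa^T)^{-1}\succeq I/\kappa$. Thus $P_HG^Tg/\|g\|$ has this covariance and is conditionally independent of $\Pi G$. Given $(g,\Pi G,N)$, the variable $\hat\tau\|g\|$ is therefore Gaussian with variance at least $\|\hat p-X^0\|^2/\kappa$. Bounding its density gives
$$\Pr\big(|\hat\tau|<t,\ \|\hat p-X^0\|>D\big)\le\frac{2t\sqrt\kappa\,\mathbb E\|g\|}{\sqrt{2\pi}\,D}\le\frac{t\sqrt{\kappa m}}D.$$
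On $\mathcal A$, (11) gives $|\hat\tau|<t$ and $\Psi(\hat p,\hat\tau)<F(Y^+)$. So $\mathcal B$ holds unless $\|\hat p-X^0\|>D$. ■

### V-B. Proof of Lemma 3.3

The convex set $\{y:F(y)<F(Y^+)\}$ does not contain $Y^+$. Hence there is a unit vector $u$ with
$$\langle u,y-Y^+\rangle\le0\quad\text{whenever }F(y)<F(Y^+).\tag{12}$$
Take the lexicographically smallest one, so that $u$ is a function of $(GP_H,Y^+)$.

Suppose $\mathcal B$ holds with witnesses $p,\tau$. Since $F(Y^0+\tau g)<F(Y^+)$ and $\tau<t$, (12) gives
$$\langle u,g\rangle\ge0.\tag{13}$$

Let $r=Y^0+\tau g-Gp$. For any pattern $s'$, let $p'$ attain $\bar R(s')$. The choice of $s$ gives $R(p')\le\bar R(s)\le R(p)$. Therefore
$$F(Gp'+r)\le L(r)+R(p')\le\Psi(p,\tau)<F(Y^+).$$
By (12), $\langle u,G(p'-p-(t-\tau)\theta)\rangle\le0$. The vector $p'-p-(t-\tau)\theta$ is within distance $4D$ of $B(s'-s)$, so
$$\langle u,Gs\rangle\ge\langle u,Gs'\rangle-4D\|G\|/B.$$
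The columns of $G$ outside $\{1,2\}\cup\operatorname{supp}s$ form a standard Gaussian matrix $W$. Maximizing over patterns on these columns gives
$$\langle u,Ga\rangle\ge\sqrt{k-1}\,\mu_{k-1}(W)-\frac{4D\|G\|}{B\sqrt{k-1}}.\tag{14}$$

We now bound $\langle u,g\rangle$ from above, without assuming $\mathcal B$. Put $\bar\kappa=1+\Delta\le\kappa$. By (4),
$$\bar\kappa g=-\Delta Ga+\sqrt{\bar\kappa}\,w,$$
where $w$ is standard Gaussian and independent of $(GP_H,N)$. Let $Z=tw/\sqrt{\bar\kappa}+\sigma N$ and $\nu^2=\sigma^2+t^2/\bar\kappa$. Then $Y^+$, and hence $u$, is a function of $(GP_H,Z)$. Regressing $w$ on $Z$ gives
$$\bar\kappa g=-\Delta Ga+\frac t{\nu^2}Z+\frac{\sigma\sqrt{\bar\kappa}}\nu w',$$
with $w'$ standard Gaussian and independent of $(GP_H,Z)$.

Except with probability $3e^{-z^2/2}$, we have $\|Z\|\le\nu(\sqrt m+z)$, $\langle u,w'\rangle\le z$ and $\|G\|\le2\sqrt n+z$. Since $\nu\ge\sigma$, it follows that
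$$\bar\kappa\langle u,g\rangle\le-\Delta\langle u,Ga\rangle+\frac t\sigma(\sqrt m+z)+z\sqrt\kappa.$$
If also $\mathcal B$ holds and $\mu_{k-1}(W)\ge\mu$, then (14) and (6) make the right side negative. This contradicts (13). ■

### V-C. Proof of Lemma 3.4

(i) For a finite set $\mathcal T\subset\mathbb R^{n'}$ of vectors of norm $\rho$, Gordon's inequality [9] gives
$$\mathbb E\min_{\|u\|=1}\max_{v\in\mathcal T}\langle u,Wv\rangle\ge\mathbb E\max_{v\in\mathcal T}\langle\xi,v\rangle-\rho\sqrt m,\qquad \xi\sim\mathcal N(0,I_{n'}).$$
Take $\mathcal T$ to be the vectors in $\{0,\pm1\}^{n'}$ with $m$ nonzero entries. Splitting the coordinates into $m$ blocks shows that
$$\mathbb E\mu_m(W)\ge\mathbb E\max_{j\le n'/m}|\xi_j|-1=(1-o(1))\sqrt{2\log(n'/m)}.$$
As $\mu_m$ is $m^{-1/2}$-Lipschitz in $W$, it falls more than 1 below its mean with probability at most $e^{-m/2}$.

(ii) For small $c$, any given $n'-q$ columns have $m$th singular value at least $\epsilon\sqrt{n'}/4$, except with probability $e^{-\epsilon^2n'/128}$. Decreasing $c$ allows a union bound over all $\binom{n'}q$ choices. Deleting the $q$ largest magnitudes of $W^Tu$ then leaves a vector of norm at least $\epsilon\sqrt{n'}/4$. So each deleted magnitude is at least $\epsilon/4$. ■

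### V-D. Proof of Lemma 3.5

Put $A=G^TG/m$ and $\zeta=\sigma G^TN/m$. Consider
$$f(h)=\tfrac12h^TAh-\langle\zeta,h\rangle+\lambda\|h_{S^c}\|_1+\psi(h_S),$$
with either $\psi(h_S)=\lambda\|X_S+h_S\|_1$ or $\psi=0$. The first choice is minimized by the LASSO error. We begin with a deterministic sparsity bound in the style of [20].

**Lemma 5.1:** Suppose that $\rho_-\|v\|^2\le v^TAv\le\rho_+\|v\|^2$ for all $2q$-sparse $v$, with $\rho_->0$ and $q$ an integer. Suppose that $|S|\le q_0$, and that $\zeta$ is within distance $\lambda\sqrt{q_0}$ of the cube $[-\lambda_0,\lambda_0]^n$, where $\lambda_0<\lambda$. If
$$q>(1+K^2)q_0,\qquad K=\frac{\lambda(1+3\rho_+/\rho_-)}{\lambda-\lambda_0},$$
then $f$ has a unique minimizer $h$. It satisfies $|S\cup\operatorname{supp}h|<q$ and $\|h\|\le3\lambda\sqrt{q_0}/\rho_-$.

*Proof:* Let $h$ minimize $f$ subject to $|S\cup\operatorname{supp}h|\le q$, and put $\xi=\zeta-Ah$. Optimality gives $|\xi_i|\le\lambda$ on $S$, and $\xi_j=\lambda\operatorname{sgn}h_j$ on $\operatorname{supp}h\setminus S$. Write $\zeta=\zeta'+\zeta''$ with $\|\zeta'\|_\infty\le\lambda_0$ and $\|\zeta''\|\le\lambda\sqrt{q_0}$. Then
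$$\rho_-\|h\|^2\le\langle h,\zeta'-\xi\rangle+\langle h,\zeta''\rangle\le3\lambda\sqrt{q_0}\,\|h\|.$$

Let $J=\{j\notin S:|\xi_j|\ge\lambda\}$, which contains $\operatorname{supp}h\setminus S$. Every $J'\subset J$ of size at most $q$ satisfies
$$(\lambda-\lambda_0)\sqrt{|J'|}\le\|(\zeta''-Ah)_{J'}\|\le\lambda\sqrt{q_0}+\rho_+\|h\|.$$
Thus $|J|\le K^2q_0$ and $|S\cup J|<q$. Any one coordinate can therefore be added to the support, which gives $|\xi_j|\le\lambda$ for all $j$. So $h$ is a global minimizer. All minimizers share the same $Ah$. They are therefore supported on $S\cup J$, where $f$ is strictly convex. ■

*Step 1: the hypotheses hold.* Take $\lambda_0=(1+\delta)\sigma\sqrt{2\ell/m}$, $q_0=k+me^{-\delta\ell}$ and $q=\lceil C_1q_0\rceil$, with $C_1$ large depending on $\delta$ and $\kappa$. By (3), $q\log(en/q)=o(m)$. So (10) gives $\rho_-=(1-o(1))/\kappa$ and $\rho_+=1+o(1)$ with probability $1-o(1)$.

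Also $\|N\|^2\le(1+\delta)m$ with probability $1-o(1)$. Given such an $N$, each $\zeta_j$ is centered Gaussian with variance at most $s_0^2=(1+\delta)\sigma^2/m$. Hence
$$\mathbb E\sum_j(|\zeta_j|-\lambda_0)_+^2\le ns_0^2e^{-\lambda_0^2/(2s_0^2)}=s_0^2me^{-\delta\ell}\le s_0^2q_0.$$
By Markov's inequality the hypothesis on $\zeta$ fails with conditional probability at most $1/(2\ell)$. Let $h=\hat X-X$, and let $h^0$ be the minimizer for $\psi=0$.

*Step 2: $h^0$ is small in every coordinate.* Fix $G$ satisfying (10). The noise vectors satisfying the hypothesis on $\zeta$ form a closed symmetric convex set, on which $h^0$ is an odd function of $N$. For $N,N'$ in this set, monotonicity of subgradients shows that $v=h^0(N)-h^0(N')$ satisfies
$$\|Gv\|^2\le\sigma\langle N-N',Gv\rangle.$$
Since $v$ is $2q$-sparse, $h^0$ is Lipschitz with constant $\sigma/\sqrt{m\rho_-}$. Composing with the projection onto the set extends it to an odd map on $\mathbb R^m$ with the same constant. Gaussian concentration, used in a similar way in [4], gives
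$$\|h^0\|_\infty\le2\sigma\sqrt{\frac{\log n}{m\rho_-}}=o(r_*),$$
outside a further event of probability $2/n$.

*Step 3: the bias.* Let $\bar h=h-h^0$, $\omega=-A\bar h$ and $U=S\cup\operatorname{supp}\bar h$, so that $|U|\le2q$. Subtracting the two optimality conditions gives $|\omega_i|\le\lambda$ on $S$, and $\omega_j\bar h_j\ge0$ off $S$.

Let $c$ and $\Delta'$ be the midpoint and half-length of $[1/\rho_+,1/\rho_-]$. Then $c\ge\Delta'=\Delta+o(1)$. Since $\bar h_U=-(A_{UU})^{-1}\omega_U$,
$$\|\bar h_U+c\,\omega_U\|^2\le\Delta'^2\|\omega_U\|^2.$$
For $j\in U\setminus S$ we have $(\bar h_j+c\omega_j)^2\ge\bar h_j^2+\Delta'^2\omega_j^2$. Cancelling these terms, and extending $\omega_S$ by zero, leaves
$$\|\bar h+c\,\omega_S\|\le\Delta'\|\omega_S\|\le\Delta'\lambda\sqrt k=(1+2\delta+o(1))r_*.$$
Take $v=\bar h+c\,\omega_S$ and $v'=h^0-c\,\omega_S$. The lemma follows because $c\lambda=o(r_*)$. ■

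### V-E. Proof of Lemma 3.6

Fix $G$ satisfying (10) with $q=k$ and $\eta=1/2$. Let $\tilde X$ be least squares on $S$, with residual $r$. The entries of $\tilde X-X$ and $G^Tr$ are centered Gaussians with variances at most $2\kappa\sigma^2/m$ and $2m\sigma^2$ respectively. So, with probability $1-O(n^{-2})$,
$$\|\tilde X-X\|_\infty<\beta/2,\qquad \|G^Tr\|_\infty<m\beta/(8\kappa).$$
Then $\tilde X$ lies in $\Xi(k,\beta/2)$ and has the correct signs. For any other $x\in\Xi(k,\beta/2)$, the difference $v=x-\tilde X$ satisfies $\|v_{S^c}\|_1\le2\|v\|^2/\beta$. As $G^Tr$ vanishes on $S$,
$$\|Y-Gx\|^2-\|r\|^2=\|Gv\|^2-2\langle G^Tr,v\rangle>0.\qquad■$$

### V-F. Proof of Lemma 4.1

Let $\nu_Z$ be the conditional law of $w$ given $Z=\beta w+N$, and put $M=\lceil|V|^{1/5}\rceil$. For $0\le i\le M$ define a law $\mathbb P_i$ as follows. Draw $Z\sim\mathcal N(0,(1+\beta^2)I)$, and then $w_1,\dots,w_i$ i.i.d. from $\nu_Z$. Independently draw uniform transversals $a_1,\dots,a_i$ with disjoint supports. Draw $W$ from its Gaussian law conditioned on $Wa_j=w_j$ for $j\le i$. The transversal $a$ is independent of all these variables.

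The two probabilities to be compared are $\mathbb E_0\,\nu_Z(\mathcal H)$ and $\mathbb P_1(Wa_1\in\mathcal H)$.

We first compare the laws of $(W,Z,a_1,\dots,a_i)$ under $\mathbb P_i$ and $\mathbb P_{i+1}$. Given $Z$ and $a_1,\dots,a_i$, the columns used by these transversals are independent of the others and have the same law in both cases. The unused columns are independent of $Z$ under $\mathbb P_i$, whereas under $\mathbb P_{i+1}$ their joint law with $Z$ is that of the regression $Z=\beta Wa_{i+1}+N$.

This is the usual second-moment computation for sparse regression (see [15]). Consider a standard Gaussian row and a standard Gaussian scalar. The likelihood ratios for cross-covariances $c$ and $c'$, relative to independence, have inner product $(1-\langle c,c'\rangle)^{-1}$. Hence the chi-square divergence satisfies
$$1+\chi^2=\mathbb E\Big(1-\frac{\beta^2}{1+\beta^2}\frac Jk\Big)^{-m}\le\mathbb E\,e^{m\beta^2J/k}\le\exp\Big(\frac{k\,e^{m\beta^2/k}}{q-i}\Big),$$
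where $J\sim\operatorname{Bin}(k,1/(q-i))$ is the overlap of two independent choices of $a_{i+1}$.

The assumptions give $m\beta^2/k\le\frac25\log|V|$, $k\le|V|^{1/20}/2$ and $q-i\ge|V|^{19/20}$ for large $|V|$. So $\chi^2=O(|V|^{-1/2})$, and the total variation distance is $O(|V|^{-1/4})$. Summing over at most $M$ steps gives
$$\mathbb E_0\,\nu_Z(\mathcal H)=\mathbb E_M\,\nu_Z(\mathcal H)+o(1),\qquad \mathbb P_1(Wa_1\in\mathcal H)=\mathbb P_M(Wa_1\in\mathcal H)+o(1).$$

Under $\mathbb P_M$ the vectors $Wa_j=w_j$ are i.i.d. from $\nu_Z$ given $Z$. The Vapnik–Chervonenkis bound for halfspaces [18, Section 8.3] gives
$$\mathbb E_M\sup_{\mathcal H'}\Big|\frac1M\sum_{j=1}^M\mathbf 1\{w_j\in\mathcal H'\}-\nu_Z(\mathcal H')\Big|\le C\sqrt{\frac{m+1}M}=o(1),$$
because $m\le|V|^{3/20}\log|V|$. The bound is uniform over halfspaces, so it applies to $\mathcal H$. Finally, $(W,Z,a,a_j)$ has the same law for every $j$. Therefore $\mathbb E_M\,\nu_Z(\mathcal H)=\mathbb P_M(Wa_1\in\mathcal H)+o(1)$. ■
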